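# Saddle-to-Saddle Dynamics Leads Plain Policy Gradient to the Optimal LQG Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient solves the linear quadratic regulator, but its convergence for the partially observed version, linear quadratic Gaussian (LQG) control, has remained open. We treat the states of a dynamic controller as hidden units and follow training from saddle to saddle. For generic discrete-time LQG problems with any number of states, sensors and actuators, we prove that gradient flow and small-step gradient descent converge to a global optimum from almost every initialization near any stabilizing controller written in balanced coordinates. For stable plants this includes small Gaussian initialization. The controller needs no more states than the plant, and the algorithm uses no regularizer, injected noise or restart. We also show that some condition on the coordinates is necessary: on an open set of plants and initial controllers, gradient flow loses stability in finite time at a suboptimal cost.

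## 1 Introduction

Gradient descent on a state-feedback gain finds the optimal linear quadratic regulator (Fazel et al., 2018). When the state is only partially observed, the policy must be a linear recurrent network, and that analysis breaks down. The LQG cost has suboptimal fixed points, some with vanishing Hessian. It can also stay bounded as the closed loop becomes unstable (Tang et al., 2023).

Does plain gradient descent still find the optimal controller? What keeps it away from instability, if the cost does not? And can it pass degenerate saddles without help?

We approach these questions through the framework of Zhang, Saxe and Latham (2025) for feed-forward networks. There, fixed points of narrow networks reappear as saddles of wide ones, invariant manifolds connect them, and small initialization keeps training near those manifolds. We find the same three ingredients in feedback control. First, every suboptimal fixed point embeds a controller of lower order. Second, there is an invariant set of *balanced* controllers on which redundant states are completely disconnected. Third, trajectories that start near this set stay near a finite chain of trajectories inside it. The main work is to prove that no link of this chain approaches instability, even in infinite time. With several sensors and actuators this is delicate, because the residual that drives learning is rank deficient at every saddle of sufficiently high order.

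**Related work.** Tang et al. (2023) proved that minimal full-order fixed points are optimal, and left convergence and saddle escape open. Zheng et al. (2022) reduced the other fixed points to lower order and introduced a residual transfer function that detects strict saddles. They proposed a perturbed algorithm without a global convergence proof. Li et al. (2025) gave a frequency-domain optimality certificate, and Zheng and Tang (2026) showed that full-order LQG has no spurious local minima. Theorem 2 builds on these ideas. Such landscape results leave open both loss of stability and attraction to degenerate saddles.

Global convergence is known for modified methods. Umenberger et al. (2022) treat output estimation with a regularizer and a reconditioning step, and Sadamoto and Nakamata (2023) use policies over input-output histories. Liu (2026) studies boundary collisions for state feedback. We keep both the state-space policy and the plain gradient.

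## 2 Controller Setup

The plant and the controller $\theta=(A_K,B_K,C_K)$ are
$$x_{t+1}=Ax_t+Bu_t+w_t,\quad y_t=Cx_t+v_t,\qquad \xi_{t+1}=A_K\xi_t+B_Ky_t,\quad u_t=C_K\xi_t,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $\xi\in\mathbb R^N$. The noise $(w_t,v_t)$ is i.i.d. $\mathcal N(0,W)$, and the cost $J(\theta)$ is the steady-state mean of $(x,u)^\top Q(x,u)$. A *plant* is a tuple $(A,B,C,W,Q)$ with $W,Q\succ0$. Cross terms in $W$ and $Q$ are allowed.

The closed loop has state $s=(x,\xi)$ and matrices
$$F=\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix},\qquad G=\operatorname{diag}(I,B_K)W^{1/2},\qquad H=Q^{1/2}\operatorname{diag}(I,C_K).$$
The controller is *stabilizing* if $F$ has spectral radius below one. Then
$$X=FXF^\top+GG^\top,\qquad Y=F^\top YF+H^\top H,\qquad J=\operatorname{tr}HXH^\top. \tag{1}$$
The optimal cost $J^\star$ over all orders is attained at $N=n$. We train by the flow $\dot\theta=-\nabla J$ or by the descent $\theta\leftarrow\theta-\eta\nabla J$. A *fixed point* is a stabilizing controller with $\nabla J=0$.

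A controller is *minimal* if it is controllable and observable. Its closed loop is then minimal too. We write $\theta\oplus D$ for $\theta$ together with disconnected states that have state matrix $D$. The cost is invariant under *similarities*, that is, linear changes of the coordinate $\xi$. Transposing all matrices and exchanging $W$ with $Q$ preserves $J$ and exchanges $X$ with $Y$; we call this *duality*. Norms are Frobenius norms.

## 3 Loss Landscape: Embedded Controllers

Let $\kappa$ and $\iota$ be the inclusions of $x$ and $\xi$ into $s$. The controller reads $o_t=(y_t,\xi_t)$ and writes $a_t=(u_t,\xi_{t+1})$. Define
$$\Phi=\mathbb E[s_{t+1}o_t^\top],\qquad \Psi=\operatorname{diag}(B,I)^\top YF+\begin{bmatrix}Q_{u\cdot}\operatorname{diag}(I,C_K)\\0\end{bmatrix},$$
where $Q_{u\cdot}$ denotes the $u$-rows of $Q$. Duality exchanges $\Phi$ with $\Psi^\top$. From (1),
$$X\iota=\Phi[B_K,A_K]^\top,\qquad \iota^\top Y=[C_K^\top,A_K^\top]\Psi, \tag{2}$$
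$$\nabla_{[B_K,A_K]}J=2\iota^\top Y\Phi,\qquad \nabla_{[C_K;A_K]}J=2\Psi X\iota. \tag{3}$$

The *residual* is $\Gamma(z)=\Psi(I-zF)^{-1}\Phi=\sum_{i\ge0}\Gamma_iz^i$. It measures the value of new states. Attach a stable block $\zeta_{t+1}=D\zeta_t+\beta o_t$ that adds $\gamma\zeta_t$ to $a_t$. The cost changes by $2\ell+O(|\beta|^2|\gamma|^2)$, where
$$\ell(D,\beta,\gamma)=\sum_i\operatorname{tr}(\Gamma_i^\top\gamma D^i\beta). \tag{4}$$

At a minimal fixed point of order $k$, put $\mathcal U=\operatorname{im}X\iota$ and $\mathcal W=\ker\iota^\top Y$. These have dimensions $k$ and $n$. By (2), (3) and the definitions,
$$\mathcal U\subset\operatorname{im}\Phi\subset\mathcal W,\quad \mathcal U\subset\ker\Psi\subset\mathcal W,\quad F\mathcal U\subset\operatorname{im}\Phi,\quad F\ker\Psi\subset\mathcal W. \tag{5}$$
Thus $\nu=n-k\ge0$. Also $Y_{\xi x}X_{x\xi}=-Y_{\xi\xi}X_{\xi\xi}$, so $X_{x\xi}$ and $Y_{x\xi}$ have rank $k$.

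**Definition 1.** A plant is *regular* if every minimal fixed point, including order zero when $A$ is stable, satisfies the following.

- **(R1)** $\operatorname{rank}\Phi=k+\min(p,\nu)$, $\operatorname{rank}\Psi=k+\min(m,\nu)$, and $\operatorname{rank}\Gamma(z)=\min(m,p,\nu)$ for $|z|=1$.
- **(R2)** If $\nu\ge1$ and $mp\ge2$, then $\Gamma(z)\neq0$ for $|z|<1$. If $\nu\ge1$ and $m=p=1$, the zeros of $\Gamma$ in that disc are simple and are not eigenvalues of $A_K$.
- **(R3)** The kernel of $\nabla^2J$ is the tangent space of the similarity orbit.

**Theorem 1 (Regularity is generic).** For all $n,m,p$, the irregular plants lie in a proper algebraic subset of the plants.

**Theorem 2 (Embedded fixed points).** Let the plant be regular and $N\ge n$. Let $\mathcal D$ be the set of fixed points with $J>J^\star$ and $\nabla^2J\succeq0$.

1. If $mp\ge2$, then $\mathcal D$ is empty.
2. If $m=p=1$, each point of $\mathcal D$ is similar to $\theta_1\oplus D$. Here $\theta_1$ is a minimal fixed point of order below $n$, and $D$ is diagonalizable over $\mathbb C$ with eigenvalues among the zeros of the residual of $\theta_1$.

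Both proofs are in Appendix A. In the second case $\mathcal D$ is a finite union of similarity orbits, by (R3) and semialgebraicity.

## 4 Invariant Manifold: Balanced Controllers

Define the *imbalance*
$$\mu(\theta)=A_KA_K^\top-A_K^\top A_K+B_KB_K^\top-C_K^\top C_K.$$
We call $\theta$ *balanced* if $\mu(\theta)=0$. This is Euclidean norm balancing (Helmke, 1993), which differs from Gramian balancing. The next theorem collects its elementary properties.

**Theorem 3 (Invariant manifolds).**

1. Gradient flow conserves $\mu$. A descent step changes it by $\eta^2\mu(\nabla J)$.
2. In a suitable orthonormal basis, a balanced controller is $\theta_1\oplus D$ with $\theta_1$ minimal and $D$ normal. Under the flow, $D$ is constant, while $\theta_1$ follows its own gradient flow and remains minimal.
3. The balanced stabilizing controllers of given order and bounded cost form a bounded set.
4. Every stabilizing controller of order at most $N$ has a balanced stabilizing realization of order $N$.

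The proof is in Appendix B. Part 2 plays the role of effective width: a balanced controller trains exactly as its minimal part does.

## 5 Saddle-to-Saddle Dynamics

### 5.1 One transition

**Theorem 4 (Transitions end at fixed points).** For a regular plant, gradient flow from any balanced stabilizing controller converges to a stabilizing fixed point.

We outline the proof, which is in Appendix C. If some closed-loop poles approach the unit circle, let $h$ measure how far they still have to go. Their own contribution to the cost pushes them inward. Balance shows that the other forces are $O(h^2)$, which would still allow $h\sim1/t$. Regularity then lets us bound these forces by the gradient, giving $\dot h\ge-O(h|\nabla J|)$. The trajectory has finite length, so $\log h$ is bounded below.

### 5.2 Degenerate saddles

**Proposition 5.** For a regular plant, each balanced point of $\mathcal D$ has a neighborhood with the following property. The points whose trajectories stay in it and converge to a point of $\mathcal D$ form a null set. This holds for the flow and for descent with any sufficiently small step.

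Near such a point the flow is almost volume preserving in the flat directions, so it cannot compress positive volume onto $\mathcal D$. Appendix D gives the details.

### 5.3 The full trajectory

**Theorem 6 (Global convergence).** Let the plant be regular, let $N\ge n$, and let $\theta_0$ be balanced and stabilizing. There are a neighborhood of $\theta_0$ and $\eta_0>0$ such that the following hold for gradient flow, and for gradient descent with each $\eta\le\eta_0$.

1. All trajectories from this neighborhood remain in one compact set of stabilizing controllers.
2. Almost every one converges to a controller with cost $J^\star$.

*Proof.* For part 1 we descend through the critical values, as in Josz (2023). Suppose it fails. Then there are trajectories, with initial points tending to $\theta_0$ and steps tending to zero, such that every compact set of stabilizing controllers is left by all but finitely many of them.

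By Theorem 4, the flow from $\theta_0$ converges to a fixed point $\bar\theta$. Our trajectories approximate this flow on finite intervals. They therefore reach points tending to $\bar\theta$ while staying in a fixed compact set.

By the Łojasiewicz inequality, there are $R,a>0$ such that any piece of trajectory within distance $2R$ of $\bar\theta$ has length
$$O\big(|J_{\rm start}-J(\bar\theta)|^a+|J_{\rm end}-J(\bar\theta)|^a+\eta\big).$$
Our trajectories must leave the ball of radius $R$. Hence their exit points have a subsequential limit $\theta_0'$ with $J(\theta_0')<J(\bar\theta)$. This limit is stabilizing. It is balanced by Theorem 3(1), because $\sum\eta^2|\nabla J|^2=O(\eta)$ while descent stays in a compact set.

Repeating from $\theta_0'$ gives infinitely many distinct critical values. A semialgebraic function has only finitely many, so part 1 holds.

Each trajectory now converges to a fixed point (Łojasiewicz's theorem; Absil et al., 2005). By the center-stable manifold theorem, only a null set converges to points where the Hessian has a negative eigenvalue (Lee et al., 2019).

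It remains to exclude limits in $\mathcal D$. The part of $\mathcal D$ in our compact set is compact. Cover its balanced points by finitely many neighborhoods from Proposition 5. After shrinking the initial neighborhood and $\eta_0$, every limit has such small imbalance that, if it lies in $\mathcal D$, it lies in this cover. Flow maps and small descent steps are local diffeomorphisms, so preimages of the null sets in Proposition 5 are null. ∎

## 6 Implications

**Effect of initialization scale.** For a stable regular plant, take $\theta_0=0$. If the entries of $\theta$ are drawn independently from $\mathcal N(0,\epsilon^2)$, training reaches $J^\star$ with probability tending to one as $\epsilon\to0$. For an unstable regular plant, it suffices to balance any stabilizing controller and add a small random perturbation once, before training.

**Effect of controller order.** The theorem holds at $N=n$, so overparameterization is unnecessary. It continues to hold with any number of surplus states.

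**Effect of imbalance.** Theorem 6 cannot be extended to almost every stabilizing initialization.

**Proposition 7.** For $n=N=2$ and $m=p=1$, there is a nonempty open set of pairs (plant, stabilizing controller) for which gradient flow reaches the stability boundary in finite time, with $J\ge J^\star+3$ throughout.

By Theorem 1, this set includes regular plants. For them, the same initial feedback law fails in one coordinate system and succeeds after balancing and a small random perturbation. In the example, given in Appendix E, updates to a useful state drag a nearly cancelled pole onto the unit circle.

## 7 Discussion

Plain policy gradient for LQG does not converge globally in general. For generic plants it does so near the balanced set, where training moves between embedded lower-order controllers.

**Scope.** Genericity refers to the full space of plants, including the cross terms of $W$ and $Q$. Theorem 6 applies to every regular plant, but we have not shown that regularity is generic among plants with block-diagonal $W$ and $Q$. We use discrete time and exact gradients. We give no quantitative bound on the neighborhood, the step size or the length of the plateaus.

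## A Embedded Controllers

### A.1 A zero residual implies optimality

Drive $\theta$ and an optimal controller with the same noise, in steady state. Let $\delta x,\delta u$ be the optimal signals minus those of $\theta$. The Kalman innovations and the prediction error $x-\hat x$ do not depend on the controller. In each loop, $(\hat x,\xi)$ follows a stable recursion driven by the innovations. Hence $\delta x_t$ and $\delta u_t$ are linear in past innovations, and therefore in $o_{t-1},o_{t-2},\dots$.

The vector $\delta s=(\delta x,0)$ satisfies $\delta s_{t+1}=F\delta s_t+\operatorname{diag}(B,I)d_t$, with $d=(\delta u,-B_KC\delta x)$. Since $\mathbb E[s^\top Y\delta s]$ is constant in time, (1) gives
$$\mathbb E[(x,u)^\top Q(\delta x,\delta u)]=\mathbb E[(\Psi s)^\top d].$$
If $\Gamma\equiv0$, the right side vanishes, because $\mathbb E[\Psi s_to_{t-1-i}^\top]=\Gamma_i$. Convexity of the quadratic cost gives $J^\star\ge J(\theta)$.

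### A.2 Proof of Theorem 2

Let $\theta\in\mathcal D$. Its minimal block $\theta_1$ in Kalman coordinates is a fixed point, of order $k\le n$. If $k=n$, all subspaces in the first two chains of (5) coincide and are $F$-invariant. Then $\Gamma\equiv0$, contradicting A.1. So $k<n\le N$, and $\theta$ has an unobservable or uncontrollable eigenvalue.

Every such eigenvalue $\lambda$ is a zero of the residual of $\theta_1$. By duality, suppose $\lambda$ is unobservable. View a corresponding real invariant subspace as an attached block with $\gamma=0$. The cost is constant in $\beta$, so $\nabla^2J\succeq0$ forces $\partial_\beta\partial_\gamma J=0$. By (4), the residual of the remaining controller vanishes at $\lambda$. In Kalman coordinates it contains the residual of $\theta_1$ as a block. Since $|\lambda|<1$, (R2) proves part 1.

Now let $m=p=1$, and let $g$ be the $(u,y)$ entry of the residual of $\theta_1$. For any controller, (2) gives
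$$\Gamma(z)\begin{bmatrix}B_K^\top\\A_K^\top-zI\end{bmatrix}=\Psi X\iota. \tag{6}$$
By (6) and its dual, every entry of the residual of $\theta_1$ is an analytic multiple of $g$ away from the poles of $\theta_1$. So each $\lambda$ above is a simple zero of $g$.

By (R2), $\theta$ is similar to a parallel connection of $\theta_1$ and blocks $(D_\lambda,b_\lambda,c_\lambda)$, each with one eigenvalue and zero transfer function. We use complex coordinates for conjugate pairs. Here
$$\ell=\sum_\lambda c_\lambda g(D_\lambda)b_\lambda .$$
The map $D\mapsto g(D)$ has invertible derivative at $D_\lambda$. Stationarity in $D_\lambda$ therefore gives $b_\lambda=0$ or $c_\lambda=0$. By duality assume $c_\lambda=0$. Then $J$ is constant in $(D_\lambda,b_\lambda)$, so the mixed derivatives with $c_\lambda$ vanish. This gives $g(D_\lambda)=0$ and $b_\lambda=0$. As the zero is simple, $D_\lambda=\lambda I$. ∎

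### A.3 Proof of Theorem 1

Fix $k$. Let $\mathcal F$ be the semialgebraic set of pairs (plant, minimal fixed point of order $k$), and let $d$ be the dimension of the space of plants.

*Step 1: transversality.* For a given plant, the derivatives of $J$ in the plant data determine $\theta$ smoothly up to similarity, wherever $X_{x\xi}$ and $Y_{x\xi}$ have rank $k$. Indeed, the derivatives in $Q,W,A,B$ give
$$X_{xx},\quad X_{x\xi}C_K^\top,\quad Y_{xx},\quad Y_{x\xi}B_K,\quad (YFX)_{xx},\quad (YFX)_{x\xi}C_K^\top.$$
These determine $(YX)_{xx}=(YFXF^\top+YGG^\top)_{xx}$, and hence $Y_{x\xi}X_{\xi x}$. Factoring this rank-$k$ matrix fixes the coordinates. We then recover $C_K$ and $B_K$, and finally $A_K$ from $(YFX)_{xx}$.

So the mixed derivative of $J$ in plant and controller annihilates only similarity directions. By parametric transversality on local slices to the orbits, $\mathcal F$ is a manifold of dimension $d+k^2$, and (R3) holds for almost every plant.

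*Step 2: perturbations within $\mathcal F$.* Let $\mathcal W_x=\mathcal W\cap\operatorname{im}\kappa$, a complement of $\mathcal U$ in $\mathcal W$. Choose any small $\delta\Phi$ with image in $\mathcal W_x$ and $\delta\Phi[B_K,A_K]^\top=0$. Choose $\delta\Psi$ dually. Solve
$$\delta A\,X_{x\xi}=\delta\Phi_{x\xi},\qquad Y_{\xi x}\,\delta A=\delta\Psi_{\xi x}.$$
These equations are compatible, since both give $Y_{\xi x}\delta A X_{x\xi}=0$. Adjust the cross blocks of $W$ and $Q$ to realize the remaining entries of $\delta\Phi$ and $\delta\Psi$. Then adjust their $(x,x)$ blocks so that the old $X,Y$ satisfy the $(x,x)$ blocks of (1). The other blocks of (1) are the identities (2), which are preserved. Thus $X,Y$ are unchanged, and $\theta$ remains a fixed point by (3).

The matrices $\Phi$ and $\Psi$ induce maps $\mathbb R^p\to\mathcal W/\mathcal U\to\mathbb R^m$, and this construction perturbs them arbitrarily. We can therefore arrange that they have ranks $p'=\min(p,\nu)$ and $m'=\min(m,\nu)$, and that $\Gamma(0)=\Psi\Phi\ne0$ if $\nu\ge1$.

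*Step 3: zeros.* By (5), $I-zF$ induces a pencil
$$E-zM:\ \ker\Psi/\mathcal U\longrightarrow\mathcal W/\operatorname{im}\Phi$$
of size $(\nu-p')\times(\nu-m')$. For $|z|\le1$,
$$\operatorname{rank}\Gamma(z)=p'-\dim\ker(E-zM).$$
With $\delta\Phi=\delta\Psi=0$, the matrix $\delta A$ is an arbitrary map $\mathcal W/\mathcal U\to\mathcal W_x$. So we can perturb $M$ freely while keeping $E$ fixed.

Take $M$ of full rank. The pencil then loses rank at finitely many points. Scaling $M$ moves the nonzero ones off the unit circle and off the spectrum of $A_K$. This gives (R1).

For $z\ne0$, the equation $\Gamma(z)=0$ places $E/z-M$ in a determinantal variety that is empty or has codimension $m'p'$. If $m'p'\ge2$, a generic $M$ avoids it for all $z$. If $\nu=1$, the pencil is empty and there are no zeros.

The remaining case is $m=p=1$. For generic $M$, the nonzero roots of $\det(E-zM)$ are simple. Suppose $\Gamma$ had a double zero at $\lambda$. Choose $\phi\in\operatorname{im}\Phi$ with $(I-\lambda F)^{-1}\phi\notin\mathcal U$. Then $(I-zF)^{-1}\phi$ yields a nonvanishing null vector of the pencil up to $O((z-\lambda)^2)$, so the determinant has a double root. This proves (R2).

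Thus the pairs satisfying (R1) and (R2) are dense in $\mathcal F$. The others form a semialgebraic set of dimension below $d+k^2$. It is a union of $k^2$-dimensional orbits, so its projection to the plants has dimension below $d$. The irregular plants therefore form a semialgebraic null set, which lies in a proper algebraic set. ∎

## B Invariant Manifolds

*Part 1.* For symmetric $\Omega$, the gradient of $\frac12\operatorname{tr}(\Omega\mu)$ is $(\Omega A_K-A_K\Omega,\ \Omega B_K,\ -C_K\Omega)$. This is a similarity direction, so it is orthogonal to $\nabla J$. Both claims follow because $\mu$ is quadratic.

*Part 2.* For any orthogonal projector $E$, real or complex, the equation $\operatorname{tr}(E\mu)=0$ reads
$$|EA_KE^\perp|^2+|EB_K|^2=|E^\perp A_KE|^2+|C_KE|^2. \tag{7}$$
For the unobservable subspace the right side vanishes. For the orthogonal complement of the controllable subspace the left side vanishes. Both subspaces are therefore disconnected, and they coincide. On them, $\mu=0$ says that $D$ is normal. By (4), the gradient preserves this splitting and vanishes in $D$. Backward uniqueness shows that $\theta_1$ cannot split further in finite time.

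*Part 3.* Let $\mathsf P$ and $\mathsf K$ be the transfer functions of plant and controller, as series in $1/z$. The cost bounds the coefficients of $\mathsf T=\mathsf K(I-\mathsf P\mathsf K)^{-1}$, and hence each coefficient of $\mathsf K=(I+\mathsf T\mathsf P)^{-1}\mathsf T$. The identity
$$\det(z-F)=\det(z-A)\det(z-A_K)\det(I-\mathsf P\mathsf K)$$
then bounds the characteristic polynomial of $A_K$. If $|\theta|\to\infty$, a limit of $\theta/|\theta|$ is balanced, with zero transfer function and nilpotent state matrix. By part 2 it is zero, a contradiction.

*Part 4.* Pad with zero states and minimize $|\theta|$ over the closure of the similarity orbit. This preserves the transfer function and the spectrum of $F$. The first-order condition is $\mu=0$. ∎

## C Proof of Theorem 4

### C.1 Marginal modes

By Theorem 3, we may assume that $\theta(t)$ is minimal and bounded. Gradient trajectories of a positive $C^1$ semialgebraic function on a bounded open set have finite length (Kurdyka, 1998, Theorem 2). So $\theta(t)$ has a limit $\theta_*$ at its maximal time. If $\theta_*$ is stabilizing, we are done. Suppose it is not. All asymptotic notation below refers to this limit.

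Write $\theta_*=\theta_1\oplus D$ as in Theorem 3. By Fatou's lemma, the closed loop of $\theta_1$ has a square-summable impulse response. Being minimal, it is stable. So the normal matrix $D$ has eigenvalues on the unit circle. Call the distinct ones $\lambda_1,\dots,\lambda_q$.

Let $\Pi_j$ be the spectral projector of $F$ for its eigenvalues near $\lambda_j$, and let $\Pi_0=I-\sum_j\Pi_j$. The index $j$ always runs from $1$ to $q$. Put
$$h=\sum_j\operatorname{tr}(\Pi_j-\bar\lambda_jF\Pi_j),\qquad Z=\sum_j\bar\lambda_j\Pi_j.$$
Both are real, $h>0$, $h\to0$, and $dh=-\operatorname{tr}(Z\,dF)$. We will prove
$$\dot h\ge-O(h|\nabla J|). \tag{8}$$
Since $\int|\nabla J|\,dt<\infty$, this contradicts $h\to0$.

Factor $\Pi_jX\Pi_j^*=L_jL_j^*$ and $\Pi_j^*Y\Pi_j=M_jM_j^*$, with full column rank. These factors may be unbounded. Write $FL_j=L_jT_j$ and $\Pi_jG=L_jb_j$. By (1), $T_jT_j^*+b_jb_j^*=I$. Taking traces gives
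$$|b_j|^2+|T_j-\lambda_jI|^2\le2h, \tag{9}$$
and the dual statement holds for $M_j$. Define
$$S_j=M_j^*L_j,\qquad \sigma^2=\sum_j|S_j|^2,\qquad \delta^2=\sum_j\big(|\Pi_jG|^2+|H\Pi_j|^2\big),$$
$$e^2=\sum_j|HL_j|^2=\sum_j|M_j^*G|^2,\qquad \varepsilon=e+\delta.$$
Since $M_j^*G=S_jb_j$, we have $e^2\le2h\sigma^2$.

Write $X=X^\circ+\sum_jL_jL_j^*$ and $Y=Y^\circ+\sum_jM_jM_j^*$. Each spectral block of $X^\circ$ solves a uniformly nonsingular Stein equation, whose source is the corresponding block of $GG^\top$. By (9), this remains true after multiplying on the left by $M_j^*$. Hence
$$X^\circ=\Pi_0O(1)\Pi_0^*+O(\varepsilon),\qquad M_j^*X^\circ=O(\varepsilon), \tag{10}$$
and dually for $Y^\circ$. The same equations show that $X^\circ$ is bounded. Since $J=e^2+\operatorname{tr}HX^\circ H^\top$, we also get $e=O(1)$.

### C.2 Balance nearly disconnects the marginal modes

Let $P=\iota\iota^\top$. For unitary $\Omega$ and any matrix $R$, balance gives an identity of Fuglede–Putnam type:
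$$|A_K^\top R-R\Omega^*|^2+|B_K^\top R|^2=|A_KR-R\Omega|^2+|C_KR|^2.$$
Take $R=\iota^\top L_j$, and take $\Omega$ from the polar decomposition $T_j=(T_jT_j^*)^{1/2}\Omega$. Then $\Omega\to\lambda_jI$, and
$$|L_j(T_j-\Omega)|\le|L_jb_j|\,|b_j|=O(\delta\sqrt h).$$
Since $Q\succ0$, both $\kappa^\top L_j$ and $C_KR$ are $O(e)$. So the right side of the identity is $O(e_1^2)$, where $e_1=e+\delta\sqrt h$. It follows that
$$G^\top PL_j=O(e_1),\qquad F^\top PL_j-PL_j\Omega^*=O(e_1).$$
The matrix $F^\top-\bar\lambda_jI$ is uniformly invertible on the range of $(I-\Pi_j)^*$. Therefore $(I-\Pi_j)^*L_j=O(e_1)$. This gives
$$|\Pi_jG|^2\le|G^\top\Pi_j^*L_j|\,|b_j|=O(e_1\sqrt h).$$
Adding the dual bound and solving for $\delta$,
$$\delta^2=O(e\sqrt h+h^2)=O(\sigma h+h^2). \tag{11}$$

Next apply (7) to the range of $\iota^\top\Pi_j$. Its right side is $O(\delta^2)$. So the range of $P\Pi_j$ is invariant under $F^\top$ up to $O(\delta)$, with compression tending to $\bar\lambda_jI$. The same spectral gap gives $(I-\Pi_j)^*\Pi_j=O(\delta)$.

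In summary, for $\hat L\in\{L_j,\Pi_j\}$ and $\hat M\in\{M_j,\Pi_j^*\}$,
$$(I-P)\hat L,\quad(I-\Pi_j)^*\hat L,\quad(I-P)\hat M,\quad(I-\Pi_j)\hat M\quad\text{are all }O(\varepsilon). \tag{12}$$

### C.3 A first inequality

The motion of $A_K$ contributes $2\operatorname{tr}(PZP\,YFX)$ to $\dot h$. Write $PZP=Z'+\Xi$, with $Z'=\sum_j\bar\lambda_j\Pi_j^*$. By (12),
$$\Xi,\ \ \Xi M_j,\ \ L_j^*\Xi=O(\varepsilon),\qquad L_j^*\Xi M_j,\ \ \Pi_0^*\Xi\Pi_0^*=O(\varepsilon^2).$$
For the quadratic bounds, use $Z-\bar\lambda_jI=(I-\Pi_j)(Z-\bar\lambda_jI)(I-\Pi_j)$ and the idempotence of $I-P$ and $\Pi_j$. By (10),
$$YFX=\sum_j\big(M_jS_jT_jL_j^*+M_jO(\varepsilon)+O(\varepsilon)L_j^*\big)+\Pi_0^*O(1)\Pi_0^*+O(\varepsilon).$$
Thus $\operatorname{tr}(\Xi YFX)=O((1+\sigma)\varepsilon^2)$. Also, by (9) and (10),
$$\operatorname{tr}(Z'YFX)=\sum_j\bar\lambda_j\operatorname{tr}(S_jT_jS_j^*)+O(\varepsilon^2)=(1+o(1))\sigma^2+O(\varepsilon^2).$$

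The motion of $B_K$ contributes $2\operatorname{tr}(C\kappa^\top ZP\,Y\Phi_y)$, where $\Phi_y=FX\kappa C^\top+G\,O(1)$. By (10) and (12),
$$Y\Phi_y=\sum_jM_jO((1+\sigma)\varepsilon)+\Pi_0^*O(1)+O(\varepsilon).$$
Moreover, $\kappa^\top Z$ and $\kappa^\top ZPM_j$ are $O(\varepsilon)$, while $\kappa^\top ZP\Pi_0^*=O(\varepsilon^2)$. So this contribution is $O((1+\sigma)\varepsilon^2)$. The motion of $C_K$ is dual.

Now $(1+\sigma)e^2=o(\sigma^2)$, because $e^2\le2h\sigma^2$ and $e=O(1)$. Together with (11), this yields
$$\dot h\ge\sigma^2-O(h^2).$$
So (8) holds unless $\sigma=O(h)$ and $\tau:=|\nabla J|\le h$. From now on we consider only such times, and assume that they accumulate at the maximal time. At these times $\varepsilon=O(h)$.

### C.4 Splitting off the marginal states

Write $\Pi_j=V_jU_j^*$ with convergent factors, and collect them into $V,U$ with $U^*V=I$. Put $\hat F=U^*FV$ and $\Lambda=\operatorname{diag}(\lambda_jI)$. Use controller coordinates $\xi_c=U_\xi^*\xi$, together with convergent real coordinates $\xi_r$ that vanish on $\operatorname{im}V_\xi$.

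Deleting $\xi_c$ leaves a controller $\theta_r=(A_r,B_r,C_r)$. It converges to a stabilizing controller consisting of $\theta_1$ and disconnected states. We mark its closed-loop quantities with the subscript $0$.

The state $\xi_c$ is a block attached to $\theta_r$. With $N_c=(I-U_x^*V_x)^{-1}$, the equations $FV=V\hat F$ and $U^*F=\hat FU^*$ give its data:
$$\beta=[U_\xi^*B_K,\ -U_x^*BC_r],\qquad \gamma=\begin{bmatrix}C_KV_\xi\\-B_rCV_x\end{bmatrix}N_c,\qquad A_c=\hat F-U_x^*BC_KV_\xi N_c.$$
In this *first basis*, $\beta,\gamma=O(h)$ and $A_c=\hat F+O(h^2)$.

We also use a *second basis*, chosen within each cluster so that $U_j^*XU_j=V_j^*YV_j=\Sigma_j$ is diagonal. Put $\Sigma=\operatorname{diag}(\Sigma_j)$ and $\varrho=\sqrt{\sigma h}$, noting that $|\Sigma|=\sigma$. By (9) and its dual, $U^*G$ and $HV$ are $O(\varrho)$ in this basis. Both matrices $\Sigma^{\pm1/2}(\hat F-\Lambda)\Sigma^{\mp1/2}$ are $O(\sqrt h)$. Taking entrywise geometric means, so is $\hat F-\Lambda$.

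Partition the closed loop into $r=(x,\xi_r)$ and $c$. In the second basis,
$$A_c=\Lambda+o(1),\quad \beta,\gamma=O(\varrho),\quad F_{rc}=G_0O(\varrho),\quad F_{cr}=O(\varrho)H_0.$$
Also $X_{cc}=\Sigma+o(\sigma)$. Indeed, $\xi_c=U^*s-U_x^*x$, the vector $U^*s$ has covariance $\Sigma+O(\varrho^2)$, and $x$ has bounded variance. Dually, $Y_{cc}=\Sigma+o(\sigma)$.

Now solve the $rr$ and $rc$ blocks of (1) on the range of $X_0$, in coordinates where $X_0=I$. There $F_0$ is a contraction with spectral radius bounded away from one, so its powers decay uniformly. We obtain
$$X_{rr}=X_0+X_0^{1/2}O(\varrho^2)X_0^{1/2},\qquad X_{rc}=X_0^{1/2}O(\varrho),$$
$$X_{rc}=\sum_{i\ge0}F_0^i\Phi_0\beta^*(A_c^*)^i+O(\varrho\sigma),$$
and the dual formulas for $Y$. Substitution into (3) has two consequences.

First, consider a variation with $\delta A_c=\Lambda+o(1)$ and $\delta\beta,\delta\gamma=O(\varrho)$ in the second basis. The terms containing $X_{rc}$ and $Y_{cr}$ reproduce the differential of $\ell(A_c,\beta,\gamma)$, formed with the residual of $\theta_r$, up to $O(\sigma\varrho^2)$. The term $Y_{cc}A_cX_{cc}$ gives $(1+o(1))\sigma^2$. Hence
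$$\operatorname{Re}dJ=(2+o(1))\sigma^2+2\operatorname{Re}d\ell. \tag{13}$$

Second, the $rr$ blocks of the gradient are $O(\tau)$, and by (2) so is the $\xi_r\xi_r$ block of $YX$. Hence
$$\begin{aligned}\Psi_0X_0\iota&=O(\tau)+O(\varrho^2)X_0^{1/2}\iota,\\ \iota^\top Y_0\Phi_0&=O(\tau)+\iota^\top Y_0^{1/2}O(\varrho^2),\\ \iota^\top Y_0X_0\iota&=O(\tau)+\iota^\top Y_0^{1/2}O(\varrho^2)X_0^{1/2}\iota.\end{aligned} \tag{14}$$
In particular $\theta_1$ is a fixed point. Let $k$ be its order, $\nu=n-k$, and $\rho=\min(m,p,\nu)$.

### C.5 The residual has almost constant rank

In this subsection all matrices belong to $\theta_r$, and we drop the subscript $0$. Put $\omega=\sqrt\tau+\varrho^2$.

**Lemma 8.** For $z$ in a fixed neighborhood of the unit circle, the $(\rho+1)$-st singular value of $\Gamma(z)$ is $O(\omega)$.

*Proof.* Suppose $\rho=p$. The matrix multiplying $\Gamma$ in (6) is uniformly injective, since the limit of $\theta_r$ has no uncontrollable eigenvalue near the circle. Its image has codimension $p$, so (14) proves the claim. The case $\rho=m$ is dual.

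Suppose $\rho=\nu$. The matrix $X_{\xi\xi}Y_{\xi\xi}$ has $k$ eigenvalues bounded away from zero, and the others tend to zero. Its spectral splitting gives convergent coordinates $\xi=(\xi_1,\xi_2)$ with $X_{12}=Y_{12}=0$. Let $\iota_1,\iota_2$ be the corresponding inclusions, and let $\varsigma=|Y_{22}^{1/2}X_{22}^{1/2}|$, which tends to zero. We will use $\Phi=X^{1/2}O(1)$ and $\Psi=O(1)Y^{1/2}$.

By (R1), $\ker\Psi=\mathcal U$ for $\theta_1$. So $\Psi\kappa$ is uniformly injective. Since $\Psi X\iota_2=\Psi\kappa X_{x2}+\Psi\iota_2X_{22}$, the first line of (14) and its dual give
$$X_{x2}=O(\tau)+O(\varrho^2+\varsigma)X_{22}^{1/2},\qquad Y_{2x}=O(\tau)+Y_{22}^{1/2}O(\varrho^2+\varsigma).$$
The trace of the $22$ block in the third line gives
$$\varsigma^2+\operatorname{tr}(Y_{2x}X_{x2})=O(\tau+\varrho^2\varsigma).$$
Therefore $\varsigma^2=O(\tau+\varrho^2\varsigma+\varsigma^3)$, and so $\varsigma=O(\omega)$.

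For a unit vector $b'$, put $\alpha=X_{11}^{-1}\iota_1^\top\Phi b'$ and $d=\Phi b'-X\iota_1\alpha$. Then $d_1=0$ and $d_2=X_{22}^{1/2}O(1)$. By (14), $Y_{1x}d_x=O(\omega)$. As $Y_{1x}$ has rank $k$ uniformly, imposing $\nu$ linear conditions on $b'$ gives $d_x=O(\omega)$. Then $|Y^{1/2}d|=O(\omega)$.

For $b=b'-z(0,\alpha,0)$ we have $\Phi b=d+(I-zF)X\iota_1\alpha$. Hence
$$\Gamma(z)b=\Psi(I-zF)^{-1}d+\Psi X\iota_1\alpha=O(\omega).$$
Here we used the Cayley–Hamilton theorem and $|\Psi F^id|=O(|Y^{1/2}d|)$.

Finally, $b'\mapsto b$ is uniformly invertible. To see this, consider the limit of $X_{11}^{-1}\mathbb E[\xi_{1,t+1}\xi_{1,t}^\top]$. It is a contraction in the norm given by $X_{11}$. An eigenvalue of modulus one would give a nonzero linear function of the state that is perfectly correlated with all its time shifts, which stability excludes. So $\Gamma(z)$ is $O(\omega)$ on a subspace of codimension at most $\nu$. ∎

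### C.6 Cancelling the remaining force

By (R1), near each $\lambda_j$ the residual $\Gamma$ of $\theta_r$ has a $\rho\times\rho$ submatrix with bounded analytic inverse. Pad this inverse with zeros to form $\Gamma^-$. By Lemma 8, $\Gamma=\Gamma\Gamma^-\Gamma+O(\omega)$. Differentiating, with Cauchy's estimate on smaller discs, gives
$$\Gamma'=\mathsf L\Gamma+\Gamma\mathsf R+O(\omega)$$
for bounded analytic matrices $\mathsf L,\mathsf R$.

Let $f=\lambda_j$ on the disc about $\lambda_j$. Let $\oint$ denote integration around these discs, divided by $2\pi i$. Choose the variation
$$\delta A_c=f(A_c),\qquad \delta\gamma=-\oint f\,\mathsf L^\top\gamma(z-A_c)^{-1},\qquad \delta\beta=-\oint f\,(z-A_c)^{-1}\beta\,\mathsf R^\top.$$
It does not depend on the basis for $\xi_c$. By (4), in the second basis,
$$d\ell=\oint f\operatorname{tr}\big[(\Gamma'-\mathsf L\Gamma-\Gamma\mathsf R)^\top\gamma(z-A_c)^{-1}\beta\big]=O(\omega\varrho^2).$$
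So (13) gives
$$\operatorname{Re}dJ\ge\sigma^2-O(\sqrt\tau\,\sigma h+\sigma^2h^2)\ge-O(\tau h^2).$$

In the first basis, this variation equals $(V_\xi\Lambda U_\xi^*,0,0)+O(h)$. So does $-\nabla h$, by (12) and the bound $\Xi=O(\varepsilon)$. Therefore
$$\dot h=dJ[-\nabla h]\ge-O(\tau h^2)-O(\tau h).$$
This is (8), and Theorem 4 follows. ∎

## D Proof of Proposition 5

Let $\theta^\circ=\theta_1\oplus D$ be a balanced point of $\mathcal D$. The splitting is orthogonal, and $m=p=1$. Near $\theta^\circ$, the set $\mathcal D$ is a single orbit, since its finitely many orbits are distinguished by the transfer function and the spectrum of $A_K$.

*Step 1: rate of convergence.* A similarity close to the identity turns any nearby controller into a parallel connection of $\theta_1+\chi$ and blocks $(D_\lambda,b_\lambda,c_\lambda)$, with $\chi$ orthogonal to the orbit of $\theta_1$. Put $\pi=\sum_\lambda|b_\lambda||c_\lambda|$. The cost is a smooth function of $\chi$ and of the added transfer function, which is $O(\pi)$. Thus
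$$J=J(\theta_1+\chi)+2\sum_\lambda c_\lambda g(D_\lambda)b_\lambda+O(\pi(|\chi|+\pi)).$$
The remainder has derivative $O(\pi)$ in $\chi$, and $o(|\chi|+\pi)$ in the other variables. Differentiate in each variable, using (R3) and $g'(\lambda)\ne0$. This shows that $|\chi|$, $\pi$, $|g(D_\lambda)b_\lambda|$ and $|c_\lambda g(D_\lambda)|$ are all $O(|\nabla J|)$. Since $|cgb|^2\le|c||b|\,|gb|\,|cg|$,
$$|J-J(\theta^\circ)|=O(|\nabla J|^{3/2}).$$

Let $\mathcal B$ be the set of points whose trajectories stay in a small ball about $\theta^\circ$ and converge to a point of $\mathcal D$. By the last inequality, their distance $r(t)$ to the limit is at most $C_0/t$. The constant $C_0$ does not increase when the ball shrinks.

*Step 2: the divergence is small.* Let $\mathcal E=\ker\nabla^2J(\theta^\circ)$. Let $\mathcal E(\theta)$ be the nearby spectral subspace of the Hessian, and let $\psi(\theta)$ be the trace of the Hessian on it. Then $\psi=0$ on $\mathcal D$.

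By (4) and (R3), $\mathcal E$ is spanned by the orbit directions of $\theta_1$ and the variations of $D,\beta,\gamma$. The differential $d\psi(\theta^\circ)$ vanishes on each:

- The orbit directions are tangent to $\mathcal D$.
- When only $D$ varies, the small part of the Hessian is off-diagonal in $(\beta,\gamma)$, so its trace is zero.
- The function $\psi$ is even in $(\beta,\gamma)$, by the orthogonal similarity $\operatorname{diag}(I,-I)$.

If $\theta_*$ is the limit of a trajectory, the component of $\theta-\theta_*$ orthogonal to $\mathcal E(\theta_*)$ is $O(|\nabla J|+r^2)$. For a small enough ball, therefore, $|\psi|\le r/(2C_0)+O(|\nabla J|)$. Along trajectories from $\mathcal B$,
$$\int_0^t|\psi|\le\tfrac12\log(1+t)+O(1).$$

*Step 3: volume.* Fix an affine plane $\mathcal P$ parallel to $\mathcal E$. Let $\varphi_t$ be the flow followed by orthogonal projection onto $\mathcal E$. By the spectral gap, differences of trajectories in the ball preserve the cone $|v_{\mathcal E^\perp}|\le|v_{\mathcal E}|$. So $\varphi_t$ is injective on $\mathcal B\cap\mathcal P$.

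The angle $\alpha$ between the transported tangent plane and $\mathcal E(\theta(t))$ satisfies $\dot\alpha\le-c\alpha+O(|\nabla J|)$ for some $c>0$. Hence $\int\alpha=O(1)$. Volume on this plane changes at logarithmic rate $-\psi+O(\alpha)$. The Jacobian of $\varphi_t$ on $\mathcal B\cap\mathcal P$ is therefore at least a constant times $t^{-1/2}$ for $t\ge1$.

The image lies within $C_0/t$ of the projection of a bounded part of $\mathcal D$. We have $\dim\mathcal D<\dim\mathcal E$, because the variation $\delta D=I$ is not tangent to the orbit. So the image has volume $O(1/t)$, and $\mathcal B\cap\mathcal P$ has volume $O(t^{-1/2})$ for all $t\ge1$. By Fubini's theorem, $\mathcal B$ is null.

For descent, let $t$ be $\eta$ times the number of steps, and replace integrals by sums. Each step changes the logarithm of the volume by $-\eta\psi+O(\eta\alpha+\eta^2r^2)$. The additional term is summable, so the same conclusion holds. ∎

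## E Proof of Proposition 7

Take $A=0$, $B=0$, $C=0$ and $W=Q=I$. Then $J^\star=2$, and $J-2$ is the squared $H_2$ norm of the controller. Consider the boundary point
$$A_K=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad B_K=\begin{bmatrix}2\\1\end{bmatrix},\qquad C_K=\begin{bmatrix}1&0\end{bmatrix}.$$
Nearby controllers have a pole $\lambda\approx1$ with residue $r\approx0$, and a pole $\lambda_0\approx0$ with residue $r_0=C_KB_K-r$. Therefore
$$J=J^\circ+\frac{r^2}{1-\lambda^2},\qquad J^\circ=2+\frac{r_0^2}{1-\lambda_0^2}+\frac{2r_0r}{1-\lambda\lambda_0}.$$
At the boundary point, $J^\circ=6$. In terms of the controller's entries,
$$dJ^\circ=4(2\,dC_1+dC_2+dB_1),\qquad dr=3(dC_2+dA_{12}),\qquad d\lambda=dA_{12}+dA_{22}.$$

Put $v=r/(1-\lambda^2)$, so that $\nabla J=\nabla J^\circ+2v\nabla r+2\lambda v^2\nabla\lambda$. For bounded $v$, up to errors that vanish at the boundary point,
$$\dot\lambda=-6v-4v^2,\qquad (1-\lambda^2)\dot v=-12-36v-18v^2-8v^3.$$
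The cubic equals $14$ at $v=-1$ and $-4$ at $v=-\frac14$. So near the boundary point, the flow cannot leave the nonempty open wedge $\{\lambda<1,\ -1<v<-\frac14\}$ through its sides. In the wedge, $\dot\lambda\ge1$ and the speed is bounded. A trajectory starting close enough therefore reaches $\lambda=1$ in finite time, with cost close to $6$ throughout.

For nearby plants, let $\lambda$ be the simple eigenvalue of $F$ near $1$, with right and left eigenvectors $V,U$ normalized by $U^\top V=1$. Set
$$r=\big|Q^{1/2}((\lambda-A)^{-1}B;\,1)\big|\;|U^\top G|\;C_KV_\xi .$$
Partial fractions give the same decomposition of $J$, with $J^\circ,r,\lambda$ analytic in plant and controller. Since $J^\star\le J(0)\approx2$, all the strict inequalities persist. ∎

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
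- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- U. Helmke. Balanced realizations for linear systems: a variational approach. *SIAM J. Control Optim.*, 1993.
- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- H. Li, X. Li, Y.-H. Ni, X. Zhang. Policy optimization in the linear quadratic Gaussian problem: a frequency domain perspective. arXiv:2508.17252, 2025.
- K. Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.
- T. Sadamoto, F. Nakamata. A globally convergent policy gradient method for linear quadratic Gaussian (LQG) control. arXiv:2312.12173, 2023.
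- Y. Tang, Y. Zheng, N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *Math. Program.*, 2023.
- J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, R. Tedrake. Globally convergent policy search over dynamic filters for output estimation. arXiv:2202.11659, 2022.
- Y. Zhang, A. Saxe, P. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607, 2025.
- Y. Zheng, Y. Sun, M. Fazel, N. Li. Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control. arXiv:2204.00912, 2022.
- Y. Zheng, Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.
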